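# Noise Robustness of OrthoP Ensembles of 1-Hidden Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Morwani et al. (2023) proposed OrthoP, which counters simplicity bias by training each new network on the input directions that earlier networks ignore. They found experimentally that the resulting ensemble tolerates Gaussian noise that it never saw in training.

We ask how close OrthoP comes to the best possible classifier under noise, and how many networks it needs. For Gaussian independent features and networks that minimize the population loss, we show that (i) with vanishing weight decay, the Bayes optimal logit at every noise level is exactly a positive combination of the OrthoP logits; (ii) with weight decay $\lambda$, a weighted average of $O((\sigma/\lambda)^{2/3})$ bias-free networks is nearly Bayes optimal at noise level $\sigma\gg\lambda$, whatever the dimension and covariance; and (iii) the exponent $2/3$ is sharp. Finally, (iv) for nonlinear signals in a generic Gaussian background, the first $k$ networks span the unique smallest subspace that loses only $O(\sigma^{4k})$ in cross entropy.

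## 1. Introduction

A 1-hidden layer network often bases its predictions on a few input directions, although the remaining directions also predict the label. Morwani et al. (2023) call this low dimensional simplicity bias (LD-SB). Their remedy, OrthoP, deletes the directions that a trained network uses and trains another network on what is left. In their experiments, averaging the two networks improves accuracy on inputs corrupted by Gaussian noise.

Their theory of OrthoP treats separable data, where the two networks read different features and have independent logits given the label. The class conditioned correlations that they measure, however, lie between 0.78 and 0.94.

A small example shows that independence is not needed. Let $y=\pm1$ be uniform, $x_1=y+g_1$ and $x_2=100(x_1+g_2)$, with independent standard Gaussians $g_1,g_2$. The first network uses only $x_1$ and has error 16%. The second uses $x_2$, a degraded copy of $x_1$, and has error 24%. Under noise of standard deviation 10, the first error rises to 46% while the second stays at 24%.

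In two dimensions the second network has no choice of direction. In high dimension it has many, and it chooses by clean loss alone. *Why should the chosen directions be the ones needed under noise, and how many must be collected?*

**Contributions**: We answer these questions for the iterated form of the method.

**Definition 1.1 (OrthoP sequence).** Set $V_0=\{0\}$. For $k=0,1,\dots$:

- train a network $f_k$ on clean inputs projected onto $U_k=V_k^\perp$;
- let $E_k\subseteq U_k$ be the subspace that $f_k$ uses, and set $V_{k+1}=V_k+E_k$.

Our main result concerns Gaussian independent features. A single sequence, trained with weight decay $\lambda$, serves all noise levels $\sigma\gg\lambda$: a weighted average of its logits nearly matches the best classifier for the noisy data. In the worst case, the number of networks required is

$$\Theta\big((\sigma/\lambda)^{2/3}\big),$$

with constants that depend only on the target excess error. Our analysis also gives a formula for the logit correlation with no free parameter, which we compare with the measurements of Morwani et al. For nonlinear signals, we characterize the subspaces $V_k$ by an optimality property under noise.

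**Why Gaussian data?**: The optimal error under noise is known for such data, so OrthoP can be compared with every classifier. Gaussian classes also overlap, which gives the imperfect accuracies and correlated logits seen in the experiments.

**Paper organization**: Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats Gaussian independent features and Section 5 treats nonlinear signals. Section 6 discusses limitations. All proofs are in the appendices.

## 2. Related Work

**Simplicity bias**: Shah et al. (2020) showed that networks can ignore fully predictive features. Morwani et al. (2023) proved LD-SB in an independent features model (IFM), and Tsoy and Konstantinov (2024) studied simplicity bias without linear separability. Lyu et al. (2021) used the fact that the odd part of a bias-free ReLU network is linear, and we borrow this symmetrization. We know of no earlier bound on the error of OrthoP under noise.

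**Learning diverse classifiers**: Apart from Morwani et al., the closest work is Project and Probe (Chen et al., 2023), which learns orthogonal linear predictors and reweights them under distribution shift. It bounds the approximation error by the distance from the target predictor to the learned subspace. Its explicit rate, of order $\sqrt{1-k/d}$, is for random subspaces. For additive isotropic noise, we control the learned subspace itself at a sharp rate that does not involve $d$.

**Orthogonal discriminants and concept erasure**: For two Gaussian classes and vanishing weight decay, the OrthoP directions are the discriminant vectors of Foley and Sammon (1975). Their recursion already implies that these vectors span a Krylov subspace of the inverse covariance. Liu et al. (2023) give a multiclass version. Iterative nullspace projection (Ravfogel et al., 2020) uses the same loop to erase a concept, and Jin et al. (2026) show that its number of rounds depends on the coordinates. Erasure concerns what remains in $U_k$ on clean data, whereas we study what $V_k$ achieves on noisy data.

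**Noise and regularization**: The link between input noise and ridge regularization is classical (Bishop, 1995). So is the equivalence between weight decay and an $\ell_1$ penalty on neurons (Neyshabur et al., 2015). With weight decay, our subspaces are rational Krylov subspaces in the sense of Ruhe (1984). Their shifts are chosen by training, and our main task is to analyze that choice.

## 3. Preliminaries

### 3.1 Basic notions

**Networks and loss.** Inputs are $x\in\mathbb R^d$ and labels are $y\in\{\pm1\}$. A network is $f_\theta(x)=\sum_i a_i\max(\langle u_i,x\rangle+b_i,0)$, with no restriction on width. The loss is $\ell(yf(x))$, where $\ell(t)=\log(1+e^{-t})$. The *Bayes logit* of a distribution is $\log\frac{\Pr(y=1\mid x)}{\Pr(y=-1\mid x)}$.

**Noise.** Let $x^\sigma=x+\sigma\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $(x,y)$. We write $\mathrm{err}_\sigma(f)$ for the error of $\operatorname{sign}f(x^\sigma)$, with ties broken by a fair coin. Its infimum over all measurable $f$ is $\mathrm{err}^*_\sigma$.

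**Notation.** $P_U$ is the orthogonal projection onto $U$, $\|\cdot\|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function.

### 3.2 Training regimes

**Fixed weight decay ($\lambda>0$).** The biases are zero, and $f_k=f_\theta\circ P_{U_k}$ for a global minimizer $\theta$ of

$$\mathbb E\,\ell\big(yf_\theta(P_{U_k}x)\big)+\tfrac{\lambda}{4}\|\theta\|^2. \tag{1}$$

The subspace $E_k$ is the span of the first layer weights.

**Vanishing weight decay ($\lambda=0$).** Biases are allowed. By universal approximation, networks whose loss approaches the infimum converge in probability to the Bayes logit of $(P_{U_k}x,y)$. We take $f_k$ to be this logit. We take $E_k$ to be the smallest subspace $E$ with $f_k=f_k\circ P_E$. This is the smallest subspace that exactly passes the input mixing test defining LD-SB.

## 4. Characterization of the noise robustness of OrthoP

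### 4.1 Dataset

In a *Gaussian IFM dataset*, $y$ is uniform and

$$x\mid y\sim\mathcal N(y\mu,\Sigma),\qquad \mu\ne0,\quad \Sigma\succ0.$$

In an eigenbasis of $\Sigma$, the features are independent given $y$. Training and noise commute with rotations, so we need not take $\Sigma$ diagonal.

### 4.2 Main result

**Theorem 4.1.** *Let $\lambda,\sigma>0$ and $m=\lceil 2(\sigma/\lambda)^{2/3}\rceil$. On any Gaussian IFM dataset, every OrthoP network has a first layer of rank at most one. For every $k\ge1$ there are weights $\beta_j\geq0$, summing to one, such that*

$$\mathrm{err}_\sigma\Big(\sum_{j<k}\beta_jf_j\Big)\le \mathrm{err}^*_\sigma+4^{-\lfloor (k-1)/m\rfloor}+\Big(\frac\lambda\sigma\Big)^{1/5}.$$

*The statement also holds with the last term replaced by $\lambda/(\sigma\,\mathrm{err}^*_0)$.*

The first bound does not involve $d$, $\mu$ or $\Sigma$. Only the $k$ weights depend on the noise level. Some term depending on $\lambda/\sigma$ is unavoidable: if $\|\mu\|=2\lambda$ and $\Sigma=\sigma^2I$, every network is zero, while $\mathrm{err}^*_\sigma=\Phi(-\sqrt2\lambda/\sigma)$.

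The proof, in Appendix A.2, rests on one identity. Let $w_k^*$ be the optimal weight vector for noisy inputs within $U_k$, and let $w_k$ be the suitably scaled weight vector of $f_k$. Then, for a scalar $\alpha_k$,

$$w_k^*=\alpha_kw_k+(1-\alpha_k)w^*_{k+1}. \tag{2}$$

Thus the part of the robust classifier that $f_k$ misses is a multiple of the robust classifier for the projected data. The identity holds because isotropic noise is uncorrelated along orthogonal directions. The rate comes from bounding the product of the factors $1-\alpha_k$.

The next theorem, proved in Appendix A.3, shows that this rate cannot be improved.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. For all $\sigma\ge\lambda>0$, there is a Gaussian IFM dataset in dimension $n=\lceil(\sigma/\lambda)^{2/3}\rceil$ on which:*

1. *each of $f_0,\dots,f_{n-1}$ has clean error at most $\varepsilon$;*
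2. *$\mathrm{err}^*_\sigma\le\varepsilon$;*
3. *for $k\le c_\varepsilon n$, every classifier based on $P_{V_k}x^\sigma$ has error at least $1/2-\varepsilon$.*

Hence, for any fixed excess error in $(0,1/2)$, the worst case number of networks is $\Theta((\sigma/\lambda)^{2/3})$ as $\sigma/\lambda\to\infty$. Independent retraining gains nothing in this setting, since all minimizers of (1) compute the same function (Lemma A.1).

### 4.3 Vanishing weight decay

When $\lambda=0$, the approximation becomes an equality. Write $\mathrm{Acc}(f)=1-\mathrm{err}_0(f)$.

**Theorem 4.3.** *Let $\lambda=0$. On a Gaussian IFM dataset, the nonzero OrthoP networks have the form $f_j=2\langle w_j,\cdot\rangle$ for $0\le j<n$, where $n\le d$.*

1. *For every $\sigma>0$, the Bayes logit of $(x^\sigma,y)$ equals $\sum_{j<n}\beta_jf_j$, with all $\beta_j>0$ and $\sum_j\beta_j<1$.*
2. *For $j<k<n$, the label is independent of $f_k(x)$ given $f_j(x)$, and*
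$$\operatorname{Corr}\big(f_j(x),f_k(x)\mid y\big)=\frac{\Phi^{-1}(\mathrm{Acc}(f_k))}{\Phi^{-1}(\mathrm{Acc}(f_j))}. \tag{3}$$
3. *Let $n\geq2$, and let $\rho$ be this correlation for $f_0,f_1$. Their plain average has lower error than $f_0$ at noise level $\sigma$ if and only if*
$$\sigma^2\big(\rho^2(2+\rho^2)\|w_0\|^2-\|w_1\|^2\big)>(1-\rho^2)\langle w_1,\mu\rangle.$$

The proof is in Appendix A.4. Later networks add no information about the label on clean inputs, yet together they supply everything that is needed under noise.

The weights do matter. If the factor 100 in the opening example is replaced by $1/3$, the plain average fails to improve on $f_0$ at every noise level.

### 4.4 Comparison with reported experiments

We evaluate (3) on the three binary tasks of Morwani et al. (2023), using their Tables 3 and 4. All entries are percentages.

| Dataset | $\mathrm{Acc}(f_0)$ | $\mathrm{Acc}(f_1)$ | Correlation from (3) | Reported correlation |
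|---|---|---|---|---|
| b-Imagenette | 93.35 | 91.35 | 90.7 | 90.86 ± 1.08 |
| Waterbirds | 90.29 | 89.92 | 98.4 | 93.81 ± 0.48 |
| MNIST-CIFAR | 99.69 | 98.95 | 84.3 | 78.74 ± 2.28 |

The formula matches the first task, overestimates the other two by about five points, and orders all three correctly. The separable model predicts zero in each row. This is only a consistency check, since these representations are not exactly Gaussian and Waterbirds has unbalanced classes.

## 5. OrthoP on nonlinear signals

We now let $\lambda=0$ and consider

$$x=Az+g,\qquad g\sim\mathcal N(0,\Sigma),\quad\Sigma\succeq\gamma I,\quad\gamma>0.$$

Here $A\in\mathbb R^{d\times r}$, the signal $z\in\mathbb R^r$ is bounded, and $g$ is independent of $(z,y)$. Both labels have positive probability. Let $K_\pm$ be the support of $z$ given $y=\pm1$. Fix $k\geq1$ and assume the following.

- **Every signal direction matters.** The function $H(t)=\max_{z\in K_+}\langle t,z\rangle-\max_{z\in K_-}\langle t,z\rangle$ is not invariant along any nonzero direction. This holds for XOR, for a slab feature, and for the point mass IFM dataset of Morwani et al.
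- **General position.** The matrix $[\Sigma^{-1}A,\dots,\Sigma^{-k}A]$ has rank $kr$. This holds for almost every $(A,\Sigma)$ when $kr\le d$.

For a subspace $V$, let $\mathrm{gap}_V(\sigma)$ be the least cross entropy attainable from $P_Vx^\sigma$, minus the least attainable from $x^\sigma$.

**Theorem 5.1.** *Each of $f_0,\dots,f_{k-1}$ uses exactly $r$ directions, and $V_k$ is the column space of $[\Sigma^{-1}A,\dots,\Sigma^{-k}A]$. For every fixed subspace $V$:*

1. *if $V\supseteq V_k$, then for all $\sigma>0$,*
$$\mathrm{gap}_V(\sigma)\le\frac12\Big(\frac{\sigma^2}{\sigma^2+\gamma}\Big)^{2k}\operatorname{Tr}\big(A^\top(\Sigma+\sigma^2I)^{-1}A\,\operatorname{Cov}(z)\big);$$
2. *if $V\not\supseteq V_k$, then $\liminf_{\sigma\to0}\mathrm{gap}_V(\sigma)/\sigma^{4k-4}>0$.*

The proof is in Appendix B. It follows that $V_k$ is the only subspace of dimension at most $kr$ whose gap is $O(\sigma^{4k})$. Any other fixed choice of $kr$ directions is strictly worse at all sufficiently small noise levels.

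## 6. Discussion

In the models studied here, OrthoP uses clean data alone to collect the successive corrections that isotropic noise calls for. This does not require independent features or weakly correlated logits.

Our results concern population optima and do not cover finite samples or training dynamics. Theorems 4.1 and 4.2 use bias-free networks, whose optima on this data are linear. Theorem 5.1 covers nonlinear networks, but combines their first layer features instead of their logits. It remains open whether the $2/3$ rate holds with biases at fixed weight decay. We also do not know the best exponent for the term $(\lambda/\sigma)^{1/5}$.

## References

- Bishop, C. M. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.
- Chen, A. S., Lee, Y., Setlur, A., Levine, S., and Finn, C. Project and Probe: Sample-efficient domain adaptation by interpolating orthogonal features. arXiv:2302.05441, 2023.
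- Foley, D. H. and Sammon, J. W. An optimal set of discriminant vectors. *IEEE Transactions on Computers*, 1975.
- Jin, T., Dong, S., Li, H., and Chou, C.-H. Iterative erasure counts depend on the choice of coordinates. arXiv:2608.10566, 2026.
- Liu, J., Cai, X., and Niranjan, M. GO-LDA: Generalised optimal linear discriminant analysis. arXiv:2305.14568, 2023.
- Lyu, K., Li, Z., Wang, R., and Arora, S. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.
- Morwani, D., Batra, J., Jain, P., and Netrapalli, P. Simplicity bias in 1-hidden layer neural networks. arXiv:2302.00457, 2023.
- Neyshabur, B., Tomioka, R., and Srebro, N. In search of the real inductive bias: On the role of implicit regularization in deep learning. *ICLR Workshop*, 2015.
- Palomar, D. P. and Verdú, S. Gradient of mutual information in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 2006.
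- Ravfogel, S., Elazar, Y., Gonen, H., Twiton, M., and Goldberg, Y. Null it out: Guarding protected attributes by iterative nullspace projection. *ACL*, 2020.
- Reeves, G., Pfister, H. D., and Dytso, A. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.
- Ruhe, A. Rational Krylov sequence methods for eigenvalue computation. *Linear Algebra and its Applications*, 1984.
- Shah, H., Tamuly, K., Raghunathan, A., Jain, P., and Netrapalli, P. The pitfalls of simplicity bias in neural networks. *NeurIPS*, 2020.
- Tsoy, N. and Konstantinov, N. Simplicity bias of two-layer networks beyond linearly separable data. *ICML*, 2024.

## A. Proofs for Gaussian independent features

Put $\tau=\sigma^2$ and $\psi(t)=-\ell'(t)=1/(1+e^t)$, so that $\ell''=\psi(1-\psi)$. For $t\ge0$, write $\|u\|_t^2=u^\top(\Sigma+tI)u$. Define $w_k(t)\in U_k$ by

$$\langle u,(\Sigma+tI)w_k(t)\rangle=\langle u,\mu\rangle\quad\text{for all }u\in U_k, \tag{4}$$

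and set

$$S_k(t)=\langle\mu,w_k(t)\rangle=\|w_k(t)\|_t^2=\max_{u\in U_k}\big(2\langle u,\mu\rangle-\|u\|_t^2\big).$$

The last expression shows that $S_k(t)$ is nonincreasing in both $k$ and $t$.

Abbreviate $w_k^*=w_k(\tau)$ and $S_k^*=S_k(\tau)$. The Bayes logit of $(P_{U_k}x^\sigma,y)$ is $2\langle w_k^*,\cdot\rangle$, and $\mathrm{err}^*_\sigma=\Phi(-\sqrt{S_0^*})$. A linear function $\langle h,\cdot\rangle$ has error $\Phi(-R(h))$, where $R(h)=\langle h,\mu\rangle/\|h\|_\tau$ and $R(0)=0$.

### A.1 A single stage

**Lemma A.1.** *Let $\lambda>0$. There is a unique $v\in U_k$ such that every minimizer of (1) gives $f_k=\langle v,\cdot\rangle$, and $E_k=\mathbb Rv$. We have $v=0$ if and only if $\|P_{U_k}\mu\|\le2\lambda$. A nonzero $v\in U_k$ is this vector if and only if*

$$P_{U_k}(q\Sigma v-p\mu)+\lambda v/\|v\|=0, \tag{5}$$

*where $p=\mathbb E\psi(Z)$, $q=\mathbb E\ell''(Z)$ and $Z=y\langle v,x\rangle$.*

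*Proof.* For a bias-free network $f=f_\theta\circ P_{U_k}$, we have $f(x)-f(-x)=2\langle v,x\rangle$ with $v=\frac12P_{U_k}\sum_ia_iu_i$. The pairs $(x,y)$ and $(-x,-y)$ have the same law. Strict convexity therefore gives

$$\mathbb E\ell(yf(x))=\tfrac12\mathbb E\big[\ell(yf(x))+\ell(-yf(-x))\big]\ge\mathbb E\ell(y\langle v,x\rangle),$$

with equality only if $f=\langle v,\cdot\rangle$. Also

$$\tfrac\lambda4\|\theta\|^2\ge\tfrac\lambda2\sum_i|a_i|\|u_i\|\ge\lambda\|v\|,$$

with equality throughout only if every $u_i$ lies in $\mathbb Rv$. For $v\neq0$, the two neurons $(a,u)=\pm(\|v\|^{1/2},v/\|v\|^{1/2})$ attain all these equalities.

So $v$ minimizes the strictly convex, coercive function $\mathbb E\ell(y\langle v,x\rangle)+\lambda\|v\|$ on $U_k$. Since $yx\sim\mathcal N(\mu,\Sigma)$, Gaussian integration by parts shows that the first term has gradient $q\Sigma v-p\mu$. At $v=0$ this equals $-\mu/2$. The remaining claims are the first order conditions. ∎

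**Lemma A.2.** *Let $\lambda>0$ and $f_k\ne0$, and write $p_k$ for the value of $p$ in (5). Then $v$ is a positive multiple of $w_k(t_k)$ for some $t_k>0$. With $w_k=w_k(t_k)$, $S_k=S_k(t_k)$ and $N_k=\|w_k\|$,*

$$t_kN_k=\lambda/p_k,\qquad \tfrac12e^{-2S_k}\le p_k\le e^{-S_k/2},\qquad p_k\ge\mathrm{err}_0^*. \tag{6}$$

*Proof.* Set $c=p/q$ and $t_k=\lambda/(q\|v\|)$. Comparing (5) with (4) gives $v=cw_k$, and hence $t_kN_k=\lambda/p$.

Since $\ell''\le\psi$, we have $c\ge1$, so $\psi(Z)\le e^{-Z/c}$. The Gaussian variable $Z/c$ has mean $S_k$ and variance $w_k^\top\Sigma w_k\le S_k$. Thus $p\le e^{-S_k/2}$.

Pairing (5) with $v$ gives $\mathbb E[Z\psi(Z)]=\lambda\|v\|>0$. Lemma A.5(b) then implies

$$2q-p=\mathbb E[\tanh(Z/2)\psi(Z)]>0,$$

so $c<2$. By Lemma A.5(a), $p\ge\psi(cS_k)\ge\frac12e^{-2S_k}$.

Finally, $p$ is the clean error of the randomized classifier that outputs $+1$ with probability $\psi(-f_k(x))$. Hence $p\ge\mathrm{err}^*_0$. ∎

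When $\lambda=0$, we have $f_k=2\langle w_k(0),\cdot\rangle$, and we use the same notation with $t_k=0$. In both regimes, $U_{k+1}=U_k\cap w_k^\perp$. For stages with nonzero networks, (4) gives

$$w_j^\top\Sigma w_k=S_k\quad(j<k),\qquad w_k^\top\Sigma w_k=S_k-t_kN_k^2. \tag{7}$$

**Lemma A.3.** *If $f_k\ne0$, then (2) holds with $\alpha_k=\langle w_k^*,w_k\rangle/N_k^2$, and*

$$(\tau-t_k)\alpha_kN_k^2=S_k-S_k^*. \tag{8}$$

*If $t_k\le\tau$, then $0<\alpha_k\le1$. If $t_k<\tau$, then $\alpha_k<1$.*

*Proof.* By the choice of $\alpha_k$, the vector $w_k^*-\alpha_kw_k$ lies in $U_{k+1}$. Every $u\in U_{k+1}$ is orthogonal to $w_k$, so

$$\langle u,(\Sigma+\tau I)w_k\rangle=\langle u,(\Sigma+t_kI)w_k\rangle=\langle u,\mu\rangle.$$

Therefore $\langle u,(\Sigma+\tau I)(w_k^*-\alpha_kw_k)\rangle=(1-\alpha_k)\langle u,\mu\rangle$. Uniqueness in (4) proves (2).

For (8), subtract $\langle w_k^*,(\Sigma+t_kI)w_k\rangle=S_k^*$ from $\langle w_k,(\Sigma+\tau I)w_k^*\rangle=S_k$.

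Now diagonalize $P_{U_k}\Sigma P_{U_k}$ on $U_k$, with eigenvalues $\gamma_i>0$. The coordinates of $w_k^*$ are those of $w_k$ multiplied by $(\gamma_i+t_k)/(\gamma_i+\tau)$. Thus $\alpha_k$ is a weighted average of these ratios, which gives the last two claims. ∎

### A.2 Proof of Theorem 4.1

The rank statement is part of Lemma A.1. For the error bound, we iterate (2) as long as its coefficients are nonnegative. Either the remainder shrinks geometrically, or the iteration stops at a stage where it is already small.

Call stage $j$ *regular* if $f_j\ne0$ and $t_j\le\tau$. Let $l$ be the first stage below $k$ that is not regular, with $l=k$ if there is none. For $j\le l$, set $\kappa_j=\prod_{i<j}(1-\alpha_i)$. These numbers are nonincreasing and lie in $[0,1]$. By (2),

$$w_0^*=h+\kappa_lw_l^*,\qquad h=\sum_{j<l}\kappa_j\alpha_jw_j. \tag{9}$$

Positive rescaling does not change a classifier. It is therefore enough to find a nonnegative combination of the $w_j$, $j<k$, with the required error. (If $f_0=0$, then $h=0$ and we take $\beta_0=1$.)

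**Claim A.4.** *If $i\geq0$ and $n=i+m\le l-1$, then $\kappa_n\le\kappa_i/2$.*

*Proof.* Let $i\le j<n$. Expanding $(w_j-w_{j+1})^\top\Sigma(w_j-w_{j+1})\ge0$ by (7), and then using (6), gives

$$S_j-S_{j+1}\ge t_jN_j^2\ge\lambda N_je^{S_j/2}.$$

Set $D_j=S_j-S_n$, so that $0<D_j\le S_j$ for $j<n$. The function $e^{-t/2}t^{-1/2}$ is decreasing, so

$$\sum_{j=i}^{n-1}\frac{N_j}{\sqrt{D_j}}\le\frac1\lambda\sum_{j=i}^{n-1}(D_j-D_{j+1})\frac{e^{-D_j/2}}{\sqrt{D_j}}\le\frac1\lambda\int_0^\infty\frac{e^{-t/2}}{\sqrt t}\,dt=\frac{\sqrt{2\pi}}\lambda.$$

Hölder's inequality, applied to $m=\sum_j(N_j/\sqrt{D_j})^{2/3}(D_j/N_j^2)^{1/3}$, now yields

$$\sum_{j=i}^{n-1}\frac{D_j}{N_j^2}\ge\frac{\lambda^2m^3}{2\pi}\ge\tau. \tag{10}$$

Next, pairing (2) with $\mu$ gives $S_j-S_j^*=(1-\alpha_j)(S_j-S^*_{j+1})$. With $G_j=\kappa_j(S_j-S_j^*)$, this reads

$$G_j=\kappa_{j+1}(S_j-S_{j+1})+G_{j+1}.$$

Stage $n$ is regular, so $G_n\ge0$. Summing from $j$ to $n-1$ gives $G_j\ge\kappa_nD_j$. By (8),

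$$\kappa_j-\kappa_{j+1}=\kappa_j\alpha_j\ge\frac{G_j}{\tau N_j^2}\ge\frac{\kappa_n}{\tau}\cdot\frac{D_j}{N_j^2}.$$

Summing over $j$ and applying (10) gives $\kappa_i-\kappa_n\ge\kappa_n$. ∎

We finish with three cases, using Lemma A.6 to convert distances into errors.

**Case 1: $l=k$.** By (9) and Claim A.4,

$$\|w_0^*-h\|_\tau^2=\kappa_k^2S_k^*\le\kappa_{k-1}^2S_0^*\le4^{-\lfloor(k-1)/m\rfloor}S_0^*.$$

The excess error of $h$ is thus at most $4^{-\lfloor(k-1)/m\rfloor}$.

**Case 2: $l<k$ and $f_l=0$.** By Lemma A.1,

$$\|w_0^*-h\|_\tau^2\le S_l^*\le\|P_{U_l}\mu\|^2/\tau\le4\lambda^2/\tau.$$

The excess error of $h$ is at most $\min(1,\lambda/\sigma)$, which implies both forms of the theorem.

**Case 3: $l<k$, $f_l\neq0$ and $t_l>\tau$.** Let $e=w_l^*-w_l\in U_l$. By (4) and (6),

$$\|e\|_\tau^2=(t_l-\tau)\langle e,w_l\rangle\le t_lN_l\|e\|\le\frac{\lambda}{p_l\sigma}\|e\|_\tau.$$

Since $w_0^*-(h+\kappa_lw_l)=\kappa_le$, the vector $h+\kappa_lw_l$ has excess error at most $\lambda/(p_l\sigma)$. As $p_l\ge\mathrm{err}_0^*$, this proves the second form of the theorem. It also proves the first form when $p_l\ge(\lambda/\sigma)^{4/5}$.

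If $p_l<(\lambda/\sigma)^{4/5}$, use $f_l$ alone. We have $\|w_l\|_\tau^2\le\|w_l\|_{t_l}^2=S_l$, so (6) gives

$$\mathrm{err}_\sigma(f_l)\le\Phi(-\sqrt{S_l})\le\tfrac12e^{-S_l/2}\le\tfrac12(2p_l)^{1/4}\le(\lambda/\sigma)^{1/5}.\qquad∎$$

### A.3 Proof of Theorem 4.2

We construct a dataset on which OrthoP removes one coordinate per stage, while resisting noise requires a constant fraction of all coordinates.

**Construction.** Choose $B\ge1$ with $\Phi(-\sqrt{B/2})\le\varepsilon$. For $0\le i,j<n$, set

$$S_j=B+\frac{n-1-j}{n},\qquad K_{ij}=S_{\max(i,j)},\qquad\eta=\frac1{5n}.$$

For $u\in\mathbb R^n$ with partial sums $\bar u_j=u_0+\dots+u_j$, we have $\|u\|\le2\|\bar u\|$. Hence

$$u^\top Ku=\frac1n\sum_{j<n-1}\bar u_j^2+B\bar u_{n-1}^2\ge\frac{\|u\|^2}{4n},$$

and so $K-\eta I\succ0$.

For $c\in[0,2]$, let $Z\sim\mathcal N(cS_j,c^2(S_j-\eta))$. The continuous function $c\mapsto c\,\mathbb E\ell''(Z)-\mathbb E\psi(Z)$ equals $-1/2$ at $c=0$. At $c=2$ it equals $\mathbb E[\tanh(Z/2)\psi(Z)]$, which is positive by Lemma A.5(b).

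Choose a zero $c_j\in(0,2)$. Let $p_j=\mathbb E\psi(Z)$ and $q_j=\mathbb E\ell''(Z)$ at that zero, so that $c_jq_j=p_j$. Define

$$N_j=\frac{p_j\eta}\lambda,\qquad\mu_j=\frac{S_j}{N_j},\qquad\Sigma_{ij}=\frac{K_{ij}-\eta\delta_{ij}}{N_iN_j}.$$

Then $\Sigma\succ0$. Lemma A.5(a) gives $\psi(2B+2)\le p_j\le1/2$, so

$$10Bn\lambda\le\mu_j\le Cn\lambda,\qquad C=\frac{5(B+1)}{\psi(2B+2)}. \tag{11}$$

**The OrthoP sequence.** Let $e_0,\dots,e_{n-1}$ be the standard basis. Suppose $U_j=\operatorname{span}(e_j,\dots,e_{n-1})$, and take $v=c_jN_je_j$. Then $y\langle v,x\rangle\sim\mathcal N(c_jS_j,c_j^2(S_j-\eta))$, so the coefficients in (5) are $p_j$ and $q_j$. For $i\ge j$,

$$(q_j\Sigma v-p_j\mu)_i=p_j\frac{S_i-\eta\delta_{ij}}{N_i}-p_j\frac{S_i}{N_i}=-\lambda\delta_{ij}.$$

Thus (5) holds and $f_j=\langle v,\cdot\rangle$. By induction, $V_k=\operatorname{span}(e_0,\dots,e_{k-1})$ for all $k\le n$.

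**The three properties.** The clean error of $f_j$ is $\Phi(-S_j/\sqrt{S_j-\eta})\le\Phi(-\sqrt B)\le\varepsilon$.

Given $y$, the statistic $\frac1n\sum_jx_j^\sigma/\mu_j$ is Gaussian with mean $y$. Each $x_j/\mu_j$ has conditional variance $(S_j-\eta)/S_j^2\le1/B$, and the same bound holds for their average. By (11), the noise adds variance at most $\sigma^2/(100B^2n^3\lambda^2)\le1/B$. Therefore $\mathrm{err}^*_\sigma\le\Phi(-\sqrt{B/2})\le\varepsilon$.

Finally, the Bayes error given $P_{V_k}x^\sigma$ is $\Phi(-\sqrt s)$ for some $s\le\sum_{j<k}\mu_j^2/\sigma^2$. Since $n^3\le8\sigma^2/\lambda^2$, (11) gives $s\le8C^2k/n$. Taking $c_\varepsilon=\varepsilon^2/(8C^2)$ makes this error at least $\Phi(-\varepsilon)\geq1/2-\varepsilon$. ∎

### A.4 Proof of Theorem 4.3

Each nonzero network removes one dimension, so there is a first $n\le d$ with $f_n=0$. At that stage $P_{U_n}\mu=0$, and hence $w_n^*=0$. Since $t_j=0<\tau$, Lemma A.3 gives $0<\alpha_j<1$ for $j<n$. With $\kappa_j=\prod_{i<j}(1-\alpha_i)$, iterating (2) yields

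$$w_0^*=\sum_{j<n}\kappa_j\alpha_jw_j.$$

The coefficients are positive and sum to $1-\kappa_n<1$. This proves part 1.

For $j<k$, the value $f_k(x)$ is a function of $P_{U_j}x$. The conditional law of $y$ given $P_{U_j}x$ depends only on $f_j(x)$, which proves the conditional independence. By (7), the correlation is $S_k/\sqrt{S_jS_k}$. Since $\mathrm{Acc}(f_j)=\Phi(\sqrt{S_j})$, this is (3).

For part 3, orthogonality and (7) give

$$R(w_0)^2=\frac{S_0^2}{S_0+\tau N_0^2},\qquad R(w_0+w_1)^2=\frac{(S_0+S_1)^2}{S_0+3S_1+\tau(N_0^2+N_1^2)}.$$

Substituting $S_1=\rho^2S_0$ and cross-multiplying gives the stated criterion. ∎

### A.5 Auxiliary lemmas

**Lemma A.5.** *Let $Z\sim\mathcal N(M,\nu)$ with $M,\nu>0$.*

*(a) $\psi(M)\le\mathbb E\psi(Z)\le1/2$.*

*(b) Both $\mathbb E[Z\psi(Z)]$ and $\mathbb E[\tanh(Z/2)\psi(Z)]$ have the sign of $2M-\nu$.*

*Proof.* For (a), use the symmetry of $Z-M$ and the identity

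$$\psi(M+t)+\psi(M-t)=1-\frac{\sinh M}{\cosh M+\cosh t}\in[2\psi(M),1].$$

For (b), let $\pi$ be the density of $Z$. Then $\pi(-t)=e^{-2Mt/\nu}\pi(t)$ and $\psi(-t)=e^t\psi(t)$. For $\chi(t)=t$ or $\chi(t)=\tanh(t/2)$, it follows that

$$\mathbb E[\chi(Z)\psi(Z)]=\int_0^\infty \chi(t)\psi(t)\pi(t)\big(1-e^{(1-2M/\nu)t}\big)\,dt.\qquad∎$$

**Lemma A.6.** *If $\langle h,\mu\rangle\ge0$ and $\|w_0^*-h\|_\tau^2\le\Delta$, then*

$$\mathrm{err}_\sigma(\langle h,\cdot\rangle)-\mathrm{err}_\sigma^*\le\min\Big\{\frac{\Delta}{2S_0^*},\sqrt{\frac\Delta{2\pi}}\Big\}.$$

*Proof.* Write $R=R(h)\geq0$ and $R_*=\sqrt{S_0^*}$. The squared $\|\cdot\|_\tau$-distance from $w_0^*$ to $\mathbb Rh$ is $R_*^2-R^2$, so $0\le R_*^2-R^2\le\Delta$.

The excess error is $\Phi(R_*)-\Phi(R)$. It is at most $(R_*-R)/\sqrt{2\pi}\le\sqrt{\Delta/(2\pi)}$. By concavity of $\Phi$ on $[0,\infty)$, it is also at most $\frac12(1-R/R_*)\le\Delta/(2R_*^2)$. ∎

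## B. Proof of Theorem 5.1

We reduce each subspace to an $r\times r$ matrix, identify the OrthoP subspaces, and then compare the matrices. As before, $\tau=\sigma^2$.

**Reduction.** For a subspace $V$, let $W_V(\tau)$ be the $d\times r$ matrix with columns in $V$ that solves $P_V((\Sigma+\tau I)W-A)=0$. Put

$$J_V(\tau)=A^\top W_V(\tau)=W_V(\tau)^\top(\Sigma+\tau I)W_V(\tau).$$

We omit the subscript when $V=\mathbb R^d$.

Write $J=J_V(\tau)$ and $T=W_V(\tau)^\top x^\sigma$. Given $z$, the density of $P_Vx^\sigma$ on $V$ is a fixed density multiplied by $\exp(\langle T,z\rangle-z^\top Jz/2)$. The Bayes logit is therefore $\Lambda_J(T)$, where

$$\Lambda_J(t)=\log\frac{\mathbb E[\mathbf 1_{y=1}\,e^{\langle t,z\rangle-z^\top Jz/2}]}{\mathbb E[\mathbf 1_{y=-1}\,e^{\langle t,z\rangle-z^\top Jz/2}]}.$$

Given $(z,y)$, we have $T\sim\mathcal N(Jz,J)$. The optimal cross entropy is thus a function $\mathcal H(J)$ of $J$ alone. Since $z$ is bounded, dominated convergence shows that $\mathcal H$ is continuous on positive semidefinite matrices.

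As $s\to\infty$, $\Lambda_J(st)/s\to H(t)$. By the first assumption, $\Lambda_J$ is not invariant along any nonzero direction. Consequently, if $W_V(\tau)$ has rank $r$, the smallest subspace on which the Bayes logit depends is its column space.

**The OrthoP subspaces.** Let $\mathcal K_j$ be the column space of $[\Sigma^{-1}A,\dots,\Sigma^{-j}A]$, with $\mathcal K_0=\{0\}$. Suppose $V_j=\mathcal K_j$ for some $j<k$, and let $W=W_{U_j}(0)$. The columns of $\Sigma W-A$ lie in $\mathcal K_j$, so those of $W-\Sigma^{-1}A$ lie in $\Sigma^{-1}\mathcal K_j$.

Thus the columns of $W$ lie in $\mathcal K_{j+1}$, and general position implies that $W$ has rank $r$. Its column space is $E_j$, which is orthogonal to $V_j$. Counting dimensions gives $V_{j+1}=\mathcal K_{j+1}$.

**A formula for the gap.** We use the matrix I-MMSE identity (Palomar and Verdú, 2006; Reeves et al., 2018). For bounded $z$, $J\succ0$ and $T\mid z\sim\mathcal N(Jz,J)$, it states that the mutual information satisfies

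$$\nabla_JI(z;T)=\tfrac12\,\mathbb E\operatorname{Cov}(z\mid T).$$

The quantity $\mathcal H(J)$ is the entropy of $y$ minus $I(y;T)$, and $I(y;T)=I(z;T)-I(z;T\mid y)$. Hence $\nabla\mathcal H=-\Gamma/2$, where

$$\Gamma(J)=\mathbb E\operatorname{Cov}(z\mid T)-\mathbb E\operatorname{Cov}(z\mid T,y)=\mathbb E\big[\ell''(\Lambda_J(T))\,\nabla\Lambda_J(T)\nabla\Lambda_J(T)^\top\big].$$

The second equality is the law of total covariance, together with

$$\nabla\Lambda_J(T)=\mathbb E[z\mid T,y=1]-\mathbb E[z\mid T,y=-1].$$

The first expression gives $\Gamma(J)\preceq\operatorname{Cov}(z)$. The second shows that $\Gamma$ is continuous. It also shows that $\Gamma(J)\succ0$, since $T$ has full support and $\Lambda_J$ has no invariant direction.

For $u\in\mathbb R^r$, the vector $W_V(\tau)u$ is the $\|\cdot\|_\tau$-orthogonal projection of $W(\tau)u$ onto $V$. With $\Delta=J(\tau)-J_V(\tau)$, this means

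$$u^\top\Delta u=\min_{v\in V}\|W(\tau)u-v\|_\tau^2. \tag{12}$$

For $0\le s<1$, we have $J(\tau)-s\Delta\succeq(1-s)J(\tau)\succ0$. Integrating the gradient, and using continuity of $\mathcal H$ at $s=1$, gives

$$\mathrm{gap}_V(\sigma)=\frac12\int_0^1\operatorname{Tr}\big(\Gamma(J(\tau)-s\Delta)\,\Delta\big)\,ds. \tag{13}$$

**Upper bound.** Let $M=\frac{\tau}{\tau+\gamma}(I-\gamma\Sigma^{-1})$. This matrix commutes with $\Sigma$ and satisfies $0\preceq M\preceq\frac\tau{\tau+\gamma}I$. Since $W(\tau)=(\Sigma+\tau I)^{-1}A$,

$$(I-M^k)W(\tau)=\frac{\gamma}{\tau+\gamma}(I+M+\dots+M^{k-1})\Sigma^{-1}A.$$

The columns on the right lie in $V_k$. If $V\supseteq V_k$, then (12) gives $\Delta\preceq(\frac{\tau}{\tau+\gamma})^{2k}J(\tau)$. Inserting this and $\Gamma\preceq\operatorname{Cov}(z)$ into (13) proves part 1.

**Lower bound.** Suppose $V\not\supseteq V_k$. Let $j<k$ be the least nonnegative index with $P_{V^\perp}\Sigma^{-j-1}A\ne0$. The Neumann series gives

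$$P_{V^\perp}W(\tau)=(-\tau)^jP_{V^\perp}\Sigma^{-j-1}A+O(\tau^{j+1}).$$

By (12), $\operatorname{Tr}\Delta\ge\gamma\|P_{V^\perp}W(\tau)\|_F^2\ge c\,\tau^{2j}$ for some $c>0$ and all small $\tau$.

For $\tau\le1$ and $s\le1/2$, the matrices $J(\tau)-s\Delta$ lie in the compact set $\{J:\frac12J(1)\preceq J\preceq J(0)\}$. On this set, $\Gamma\succeq c'I$ for some $c'>0$. The integrand in (13) is nonnegative, so for all small $\sigma$,

$$\mathrm{gap}_V(\sigma)\ge\tfrac14cc'\,\sigma^{4j}\ge\tfrac14cc'\,\sigma^{4k-4}.$$

This proves part 2. ∎
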